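# A Log-Log Law for Learning from Networked Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a networked sample, examples are built from independent objects, and several examples may use the same object. Wang, Guo and Ramon showed that the fractional matching number $\nu^*$ of the resulting hypergraph acts as a sample size for least squares regression over convex classes that are compact in the supremum norm. We determine how far this principle extends. With independent data, a bounded class is learnable exactly when its fat-shattering dimension is finite at every scale $\gamma$. We show that this fails for networked data: a bound $D(\gamma)$ on the dimension guarantees learnability if and only if
$$\int_0^1\log\log D(\gamma)\,d\gamma<\infty .$$
If the integral converges, weighted empirical risk minimization succeeds. If it diverges, there is a noise-free problem on which no algorithm asymptotically improves on predicting zero. We also find the minimax rate for slowly decaying Rademacher complexities, and the thresholds in hyperedge size and vertex degree at which the classical characterization breaks down.

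## 1 Introduction

Training examples extracted from a network overlap. Two ranked pairs may contain the same document, and two projects may involve the same person. The number of examples then overstates the amount of information, and one needs an effective sample size to replace it.

Wang, Guo and Ramon (2017) proposed the fractional matching number $\nu^*$. They proved that a suitably weighted average of networked variables concentrates like an average of $\nu^*$ independent ones, even if no two examples are independent. They deduced a regression bound in terms of supremum-norm covering numbers, and expected much of statistical learning theory to carry over in the same way.

The basic test of this expectation is whether a class that can be learned from independent examples can still be learned when $\nu^*\to\infty$. This paper answers that question for bounded least squares regression. Its contributions are the following.

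- We show that the answer is no, for every algorithm, and find the exact condition on the fat-shattering dimension that restores learnability (Theorem 1).
- We give matching upper and lower bounds on the minimax excess risk in terms of a slowly decaying Rademacher complexity, $\nu^*$, and the size of the hyperedges (Theorem 2).
- We show that the classical characterization survives if hyperedges have size polynomial in $\nu^*$, or if degrees are bounded. Neither bound can be relaxed (Theorem 3).
- When an input is just the tuple of its objects' features, the log-log condition still governs weighted empirical risk minimization (ERM). A different algorithm then learns every classically learnable class (Theorems 1(c) and 4).

### 1.1 Related work

For independent data, finiteness of the fat-shattering dimension at all scales characterizes uniform convergence and agnostic learnability (Alon et al., 1997; Bartlett et al., 1996). Mendelson and Vershynin (2003) and Aiyer et al. (2026) give sharper versions. Adams and Nobel (2010) showed that the same condition gives uniform convergence along every stationary ergodic process, so dependence need not change the criterion.

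The scalar inequalities of Wang et al. (2017) are related to the generalized Hölder inequality of Finner (1992) and to the read-$k$ tail bound of Gavinsky et al. (2015). They control one function at a time.

Rademacher bounds for such data have been obtained by splitting the sample into independent subsamples, following Hoeffding (1963) and Janson (2004). See Usunier et al. (2006) and the survey of Zhang and Amini (2022). These bounds give nothing when every two examples overlap. Finer results are known for examples of a fixed size (Wang et al., 2018; Chiang, 2025). If examples have at most $k$ objects, there are at least $\nu^*/k$ disjoint ones, so the classical theory settles our question when $k=o(\nu^*)$.

Our lower bound borrows three ideas. The first is the secret sharing scheme of Ito et al. (1987). The second is counting hypotheses by compression (Littlestone and Warmuth, 1986). The third is that the logarithm of a metric is an ultrametric up to an additive constant (Gromov, 1987). Theorem 4 uses an empirical cover, in the spirit of Buescher and Kumar (1996).

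## 2 Model

### 2.1 Networked examples

A *network* is a finite hypergraph $G$ with vertex set $V$ and nonempty hyperedges $e_1,\dots,e_n$. Vertices represent objects and hyperedges represent examples. The *rank* of $G$ is $\max_i|e_i|$. A *fractional matching* is a vector $w\ge0$ with $\sum_{i:v\in e_i}w_i\le1$ for every vertex $v$. We write $|w|=\sum_iw_i$, and $\nu^*_G$ is the largest value of $|w|$.

**Definition (Networked sample).** A *$G$-networked sample with law $\rho$* is a family
$$z_i=(x_i,y_i)=F_i\big((\Phi_v)_{v\in e_i},\eta_i\big),\qquad i=1,\dots,n,$$
where the object features $\Phi_v$ and the noise variables $\eta_i$ are all independent, $y_i\in[-1,1]$, and every $z_i$ has law $\rho$.

These are the networked random variables of Wang et al. (2017), with values in the space of examples. The learner knows $G$ but not the maps $F_i$.

We call a sample *plain* if it follows their $k$-partite learning model:

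- $V$ is divided into $k$ parts, and every hyperedge has one vertex in each part.
- Features are identically distributed within each part, and $x_i$ is the tuple of features of $e_i$.
- Given all features, the $y_i$ are drawn independently from a fixed kernel $\rho(\cdot\mid x_i)$.

**Team projects.** *Suppose the objects are people and the examples are teams. If a team is described only by the profiles of its members, listed by role, the sample is plain. The description may also contain joint features, such as a score from a group interview. These are determined by the members, but the learner cannot compute them for a team it has not observed. The sample is then networked but not plain.* ◆

### 2.2 Learnability and capacity

Throughout, $\mathcal H$ is a class of functions with values in $[-1,1]$. To avoid measurability questions, we assume that every class consists of pointwise limits of sequences from a countable subclass. The risk of $h$ is $\mathcal E(h)=\mathbb E_\rho(h(x)-y)^2$, and its *excess risk* is $\mathcal E(h)-\inf_{\mathcal H}\mathcal E$.

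*Weighted ERM* minimizes $\sum_iw_i(h(x_i)-y_i)^2$ over $\mathcal H$. If the minimum is not attained, an arbitrarily accurate approximate minimizer is used. The *FMN scheme* is weighted ERM with a maximum fractional matching. A general learner may be randomized and may output any function.

**Definition (Learnability).** A learner *learns $\mathcal H$ from networked examples* if for every $\epsilon>0$ there is a $t$ such that its expected excess risk is at most $\epsilon$ on every networked sample with $\nu_G^*\ge t$.

The *fat-shattering dimension* $\operatorname{fat}_\gamma(\mathcal H)$ is the supremum of those $m$ for which there are points $x_1,\dots,x_m$ and levels $a_1,\dots,a_m$ with the following property: for every $\varepsilon\in\{\pm1\}^m$, some $h\in\mathcal H$ has $\varepsilon_j(h(x_j)-a_j)\ge\gamma$ for all $j$. We call $\mathcal H$ *classically learnable* if $\operatorname{fat}_\gamma(\mathcal H)<\infty$ for all $\gamma>0$. The worst-case *Rademacher complexity* is
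$$R_m(\mathcal H)=\sup_{x_1,\dots,x_m}\mathbb E_\varepsilon\sup_{h\in\mathcal H}\Big|\frac1m\sum_{j=1}^m\varepsilon_jh(x_j)\Big|,$$
where the signs are independent and uniform. It is unchanged by taking the convex hull.

We use four standard facts.

- **(F1)** If $R_m(\mathcal H)<\gamma$, then $\operatorname{fat}_\gamma(\mathcal H)<m$. This follows from the definitions.
- **(F2)** A set of $N$ vectors in $[-1,1]^m$ has Rademacher average at most $\sqrt{2\log(2N)/m}$.
- **(F3)** For every probability measure $\mu$ and $0<\gamma<1$, the class $\mathcal H$ contains a $\gamma$-cover in $L_2(\mu)$ of size at most $N_\gamma=(2/\gamma)^{C\operatorname{fat}_{c\gamma}(\mathcal H)}$. Here $C$ and $c\le1$ are absolute constants (Mendelson and Vershynin, 2003).
- **(F4)** The losses $\ell_h(x,y)=(h(x)-y)^2-y^2$ take values in $[-1,3]$ and satisfy $R_m(\{\ell_h\})\le8R_m(\mathcal H)$. This is the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12).

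By (F2) and (F3),
$$R_m(\mathcal H)\le\gamma+\sqrt{2\log(2N_\gamma)/m}.\tag{1}$$
So $\mathcal H$ is classically learnable if and only if $R_m(\mathcal H)\to0$.

## 3 Main results, intuition, and examples

We say that $\mathcal H$ *obeys* a function $D$ if $\operatorname{fat}_\gamma(\mathcal H)\le D(\gamma)$ for all $\gamma\in(0,1]$.

**Theorem 1 (Log-log law).** *There is an absolute constant $C_0\ge3$ with the following property. Let $D:(0,1]\to\mathbb R$ be nonincreasing with $D(\gamma)\ge C_0\gamma^{-3}$, and put $\mathcal I(D)=\int_0^1\log\log D(\gamma)\,d\gamma$.*

*(a) If $\mathcal I(D)<\infty$, the FMN scheme learns every class that obeys $D$ from networked examples, at a rate that depends only on $D$.*

*(b) If $\mathcal I(D)=\infty$, there are a class $\mathcal H$ that obeys $D$ and networks $G_2,G_3,\dots$ with $\nu^*_{G_t}\ge t$ such that the following holds. For every learner and every $t$, there is a $G_t$-networked sample with $y=h(x)\in\{\pm1\}$ for some $h\in\mathcal H$, on which the learner has expected risk at least $1-1/t$.*

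*(c) If $\mathcal I(D)=\infty$, there are also a convex class that obeys $D$ and plain $G_t$-networked samples on which every weighted empirical risk minimizer has excess risk at least $3/4-2/t$. This holds for every nonzero vector of nonnegative weights.*

The polynomial floor on $D$ does not affect convergence of the integral. For example, growth of order $\exp\exp(\gamma^{-p})$ guarantees learnability exactly when $p<1$.

**Remark.** The criterion is exact as a condition on the bound $D$. It is not necessary for each individual class. If $a_i\downarrow0$ slowly, the class $\{h:\mathbb N\to\mathbb R,\ |h(i)|\le a_i\}$ has arbitrarily fast-growing dimension. It is nevertheless compact in the supremum norm, and so is covered by Wang et al. (2017).

Theorem 1 has a quantitative form. For $\psi:[1,\infty)\to(0,1]$, define
$$\mathfrak M_\psi(t,k)=\sup_{\mathcal H,\,G}\ \inf_{\text{learner}}\ \sup_{G\text{-networked samples}}\mathbb E[\text{excess risk}].$$
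The first supremum is over classes with $R_m(\mathcal H)\le\psi(m)$ for all $m$, and over networks with $\nu^*_G\ge t$ and rank at most $k$.

**Theorem 2 (Minimax rate).** *Suppose that $\psi$ is nonincreasing and that $\psi(m^2)\ge\theta\psi(m)$ for some $\theta>0$ and all real $m\ge1$. Then for all integers $t\ge2$ and $k\ge1$,*
$$\mathfrak M_\psi(t,k)\asymp\min\Big\{1,\ \psi(t)+\sum_{j\ge1:\ t^{2^j}\le k}\psi\big(t^{2^j}\big)\Big\},$$
*with constants that depend only on $\psi$. The FMN scheme attains the upper bound.*

The term $\psi(t)$ is the rate for $t$ independent examples, and the sum is the price of the network. If $\psi(m)$ decays like $(\log m)^{-\beta}$, the price is a constant factor. Suppose instead that it decays like $(\log\log m)^{-\beta}$ and the rank is unrestricted. Then the rate becomes $(\log\log t)^{1-\beta}$ for $\beta>1$, and does not tend to zero for $\beta\le1$.

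**Theorem 3 (Thresholds for the network).** *Call a sequence of networks* adequate *if every classically learnable class has a learner whose worst-case expected excess risk along the sequence is at most $o(1)$.*

*(a) Let $k(t)\ge1$ for $t\ge2$. All sequences $(G_t)$ with $\nu^*_{G_t}\ge t$ and rank at most $k(t)$ are adequate if and only if $k(t)\le t^{O(1)}$.*

*(b) Let $\omega(n)\ge1$ be nondecreasing. All sequences $(G_n)$ with $n$ hyperedges and maximum degree at most $\omega(n)$ are adequate if and only if $\omega$ is bounded.*

Thus learning can be impossible even when each object appears in only $\log\log\log n$ of the $n$ examples. The impossibility results for arbitrary learners use joint features, and the next theorem shows that they must.

**Theorem 4 (Plain samples).** *For every classically learnable $\mathcal H$ and every $0<\gamma<1$, there is a learner whose expected excess risk on plain samples is at most*
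$$4\gamma+32R_{\lceil\nu^*_G\rceil}(\mathcal H)+2\sqrt{8N_\gamma/\nu^*_G}.$$

The following informal example shows where the double logarithm comes from.

**Example (Every $q$ examples share an object).** Take $n=tq$ examples. For each $q$-subset $A\subseteq[n]$, give all examples in $A$ one common object, and give each remaining example a private one. Inputs are tuples $u=(u_A)_A$, and $\nu^*\ge t$. Let $d(u,u')$ be the smallest size of a set $J$ such that $u_A=u'_A$ for all $A\supseteq J$. This is a metric. The whole training sample has diameter at most $2$, whereas a new input is typically at distance $q+1$ from it.

The function $u\mapsto\log(1+d(a,u))/\log q$, centered at a training input $a$, therefore separates the sample from the population. These functions form a small class. Among any $m$ points, let $u^*$ be the nearest to $a$. For each of the points, $d(a,u)$ is within a factor $2$ of $\max\{d(a,u^*),d(u^*,u)\}$. So one point and one number describe the function up to an error $O(1/\log q)$. The remaining detail has about $t^q$ degrees of freedom. For fixed $t$, this suggests a Rademacher complexity of order at most $1/\log\log m$, which is the borderline case of Theorem 2. ◆

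## 4 New uniform inequalities

Let $\mathcal F$ be a class of functions of an example, with $|f|\le B$ for all $f\in\mathcal F$. We treat each $\eta_i$ as the feature of an extra vertex that belongs only to $e_i$. This preserves fractional matchings and the maximum degree, and raises the rank by one.

### 4.1 Thinning

A *view* is a probability distribution $\pi$ on pairs $(i,S)$ with $S\subseteq e_i$. It defines the random average
$$Q_\pi f=\sum_{(i,S)}\pi(i,S)\,\mathbb E[f(z_i)\mid\Phi_S].$$
If $S$ is always $e_i$, this is a weighted sample mean. If $S$ is always empty, it is $\mathbb E_\rho f$. We pass from the first to the second by forgetting objects.

For $m\ge2$, draw $(i_1,S_1),\dots,(i_m,S_m)$ independently from $\pi$. The *$m$-thinning* of $\pi$ is the law $\pi'$ of
$$\big(i_1,\ S_1\cap(S_2\cup\dots\cup S_m)\big).$$

**Lemma 5.** *For every vertex $v$ we have $\pi'(v\in S)\le(m-1)\,\pi(v\in S)^2$. Moreover,*
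$$\mathbb E\sup_{f\in\mathcal F}|Q_\pi f-Q_{\pi'}f|\le2R_m(\mathcal F).$$

*Proof.* The first claim is a union bound.

For the second, draw the $m$ pairs independently of $\Phi$. Let $W$ be the set of vertices that lie in at least two of the $S_a$. Each pair $(i_a,S_a\cap W)$ has law $\pi'$. Hence $Q_\pi f-Q_{\pi'}f$ is the average, over the draw, of
$$\frac1m\sum_{a=1}^m\Big(\mathbb E[f(z_{i_a})\mid\Phi_{S_a}]-\mathbb E[f(z_{i_a})\mid\Phi_{S_a\cap W}]\Big).\tag{2}$$
By Jensen's inequality it suffices to treat a fixed draw.

Define $\tilde z_a$ by evaluating $F_{i_a}$ with the true features on $S_a$ and with independent copies on $e_{i_a}\setminus S_a$. Use separate copies for each $a$. Then (2) is the conditional expectation, given $\Phi$, of
$$\frac1m\sum_{a=1}^m\Big(f(\tilde z_a)-\mathbb E[f(\tilde z_a)\mid\Phi_W]\Big).$$
The sets $S_a\setminus W$ are disjoint, so the $\tilde z_a$ are independent given $\Phi_W$. Jensen's inequality and the usual symmetrization for independent variables give the bound $2R_m(\mathcal F)$. ∎

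### 4.2 Repeated thinning

**Theorem 6.** *Let $G$ have rank at most $k$, and let $w$ be a fractional matching with $|w|\ge t>1$. Put $\tau_j=t^{(3/2)^j/2}$. For every integer $p\ge0$,*
$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1{|w|}\sum_iw_if(z_i)-\mathbb E_\rho f\Big|\le2\sum_{j=0}^pR_{\lceil\tau_j\rceil}(\mathcal F)+\frac{2B(k+1)}{\tau_p}.\tag{3}$$
*If the maximum degree of $G$ is less than $2^p$, then for every $m\ge2$,*
$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_if(z_i)-\mathbb E_\rho f\Big|\le2pR_m(\mathcal F)+\frac{Bm^{2p}}n.\tag{4}$$

*Proof.* Every view satisfies $|Q_\pi f-\mathbb E_\rho f|\le2B\,\pi(S\ne\emptyset)$.

For (3), let $\pi_0(i,e_i)=w_i/|w|$, and let $\pi_{j+1}$ be the $\lceil\tau_j\rceil$-thinning of $\pi_j$. We have $\pi_0(v\in S)\le\tau_0^{-2}$. If $\pi_j(v\in S)\le\tau_j^{-2}$, then Lemma 5 gives
$$\pi_{j+1}(v\in S)\le\pi_j(v\in S)/\tau_j\le\tau_{j+1}^{-2}.$$
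Summing the first inequality over $v$ shows that step $j$ divides the expected size of $S$ by at least $\tau_j$. Hence $\pi_{p+1}(S\ne\emptyset)\le(k+1)/\tau_p$. Adding the costs of the $p+1$ steps proves (3).

For (4), start from equal weights and apply $m$-thinning $p$ times. A draw from the final view is built from $m^p$ independent uniform indices. By induction, a vertex of the final set lies in at least $2^p$ of the corresponding hyperedges, counted with multiplicity. So the final set is empty unless an index is repeated, which has probability at most $m^{2p}/(2n)$. ∎

The excess risk of ERM is at most twice the uniform deviation of the losses $\ell_h$. By (F4), the FMN scheme therefore satisfies
$$\mathbb E[\text{excess risk}]\le32\sum_{j=0}^pR_{\lceil\tau_j\rceil}(\mathcal H)+\frac{12(k+1)}{\tau_p}\tag{5}$$
whenever $\nu^*_G\ge t>1$ and the rank is at most $k$.

## 5 Networks from which nothing can be learned

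Fix an integer $t\ge2$, and put
$$M_L=t^{2^{10L}},\qquad L=1,2,\dots$$

**Proposition 7.** *Let $\mathcal L$ be a nonempty finite set of positive integers. Let $c_L>0$ for $L\in\mathcal L$, with $\alpha=\sum_Lc_L\le1$, and let $0<\delta<1$. There are a network $G$, a finite class $\mathcal H=\{h_r\}$ on a finite domain, and $G$-networked samples with laws $\rho_r$, such that:*

1. *$\nu^*_G\ge t$, and the rank is at most $M_{\max\mathcal L}$. If $\mathcal L=\{L\}$, then $G$ has $64^Lt$ hyperedges and maximum degree $64^L$.*
2. *Under $\rho_r$ we have $y\in\{\pm1\}$ and $h_r(x)=\alpha y$.*
3. *Every learner has expected risk at least $1-\delta$ for some $r$.*
4. *With an absolute constant $C_1$, for all $m$,*
$$R_m(\mathcal H)\le\sum_{L\in\mathcal L:\,M_L>m}\frac{c_L}L+C_1\alpha\,m^{-1/3}.\tag{6}$$

The three subsections below prove the proposition.

### 5.1 The network

We take a product of copies of the network in the example of Section 3. For $L\in\mathcal L$, let $q_L=64^L$ and $n_L=tq_L$. Let $\mathcal A_L$ be the family of $q_L$-subsets of $[n_L]$, and let $\mathcal A$ be the disjoint union of these families.

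The network has one part for each $A\in\mathcal A$, and one hyperedge for each $i=(i_L)\in\prod_L[n_L]$. In the part $A\in\mathcal A_L$, hyperedge $i$ uses the vertex $(A,0)$ if $i_L\in A$, and the vertex $(A,i_L)$ otherwise.

Every vertex lies in at most a fraction $1/t$ of the hyperedges, so equal weights give $\nu^*_G\ge t$. We also have
$$\sum_{a\le q_L}\binom{n_L}a\le(et)^{q_L}\le t^{3q_L}.\tag{7}$$
So the rank $k=|\mathcal A|$ is at most $Lt^{3q_L}\le M_L$ for $L=\max\mathcal L$. The statement about $\mathcal L=\{L\}$ is immediate, and item 1 follows.

Features are independent and uniform on $[N]$, where $N\ge k|V|/\delta$. Let $U=[N]^{\mathcal A}$. For an assignment $\phi\in[N]^V$, let $u_i(\phi)\in U$ be the tuple of features of hyperedge $i$. Call $u\in U$ *fresh for $\phi$* if none of its entries is a value of $\phi$. For each $\phi$, a uniform $u$ is fresh with probability at least $1-\delta$.

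### 5.2 The samples

A *key* is a pair $(\phi,b)$ with $b\in U$ fresh for $\phi$. The key $(\phi,b)$ is *hidden from* $u$ if $u=b$ or $u=u_i(\phi)$ for some $i$. A *world* $r$ assigns a sign $r(\kappa)\in\{\pm1\}$ to every key $\kappa$.

In world $r$, a tuple $u$ produces the input and target
$$x_r(u)=\big(u,\ (r(\kappa))_{\kappa\text{ not hidden from }u}\big),\qquad\sigma_r(u)=\prod_{\phi:\ (\phi,u)\text{ is a key}}r(\phi,u).$$
We call $u$ the *base* of the input. The signs listed in the input are its joint features. The domain consists of all $x_r(u)$.

Let $\rho_r$ be the law of $(x_r(u),\sigma_r(u))$ for uniform $u$. Applying the same map to the tuples $u_i(\Phi)$ gives a $G$-networked sample with law $\rho_r$.

Now choose $r$ uniformly, and let $u$ be the base of an independent test example. Suppose that $u$ is fresh for $\Phi$. The key $(\Phi,u)$ is hidden from every training tuple and from $u$. It enters no training target, because $u\ne u_i(\Phi)$. It is, however, a factor of the test target.

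Condition on $\Phi$, on $u$, on the learner's randomness, and on the signs of all other keys. The prediction is then fixed, while the test target is a uniform sign. So the conditional expected loss is at least $1$. The risk averaged over $r$ is therefore at least $1-\delta$, which proves item 3.

### 5.3 The hypotheses

It remains to extend the targets of each world to the whole domain while keeping the class small. We let a hypothesis decay with the logarithm of a distance from its world.

Fix $L\in\mathcal L$. For $J\subseteq[n_L]$, write $u=_Ju'$ if $u_A=u'_A$ for all $A\in\mathcal A_L$ with $A\supseteq J$. This is an equivalence relation, and it becomes weaker as $J$ grows. Therefore
$$d(u,u')=\min\{|J|:u=_Ju'\}$$
is a pseudometric on $U$. It has two properties:
$$d(u_i(\phi),u_{i'}(\phi))\le2,\qquad\quad d(b,u_i(\phi))>q_L\ \text{ if $b$ is fresh for }\phi.\tag{8}$$
For the first, take $J=\{i_L,i'_L\}$. For the second, note that any $J$ with $|J|\le q_L$ lies in some $A\in\mathcal A_L$.

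A key $(\phi,b)$ is *$J$-hidden from* $u$ if $u=b$ or $u=_Ju_i(\phi)$ for some $i$. Hidden keys are $J$-hidden. So an input with base $u$ lists a sign for every key that is not $J$-hidden from $u$. We call the input *$J$-consistent with $r$* if all these signs agree with $r$. This property is preserved when $J$ grows, and it always holds for $J=[n_L]$.

For an input $x$ with base $u$, define
$$\Delta(x,r)=\min\{|J|:x\text{ is $J$-consistent with }r\},\qquad h^L_r(x)=\frac{\sigma_r(u)}L\sum_{\ell=0}^{L-1}\mathbf 1\{\Delta(x,r)\le64^\ell\}.$$

**Lemma 8.** *For an absolute constant $C_1$ and all $m$,*
$$R_m(\{h^L_r\}_r)\le\frac1L\mathbf 1\{m<M_L\}+C_1m^{-1/3}.$$

The proof is in Appendix A.

Finally, set $h_r=\sum_Lc_Lh^L_r$. For every $L$ we have $\Delta(x_r(u),r)=0$, so $h_r(x_r(u))=\alpha\sigma_r(u)$. This is item 2. Item 4 follows from Lemma 8 and the triangle inequality, which completes the proof of Proposition 7. ∎

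## 6 Application: learning theory for networked examples

We combine the classes of Proposition 7 by the following lemma. It is proved in Appendix B, together with Theorem 4.

**Lemma 9.** *Let $\mathcal H_1,\mathcal H_2,\dots$ be classes on disjoint domains, each extended by zero to the union of the domains. Then $R_m(\bigcup_a\mathcal H_a)\le\sup_aR_m(\mathcal H_a)+2m^{-1/3}$.*

Put $C_2=C_1+2$ and $C_0=(2C_2)^3$.

### 6.1 The log-log law

*Proof of Theorem 1(a).* By (1) and the floor on $D$, we have $R_m(\mathcal H)\le2\gamma$ whenever $m\ge m(\gamma):=C'D(c\gamma)^2$, for an absolute constant $C'\ge1$. Let $p\to\infty$ in (5). The expected excess risk is then at most
$$32\sum_{j\ge0}R_{\lceil\tau_j\rceil}(\mathcal H)=64\int_0^{1/2}\#\{j:R_{\lceil\tau_j\rceil}(\mathcal H)>2\gamma\}\,d\gamma\le64\int_0^{1/2}\#\{j:\tau_j<m(\gamma)\}\,d\gamma .$$
For $t\ge2$, the last integrand is $O(1+\log\log D(c\gamma))$, which is integrable. The integrand vanishes once $\sqrt t\ge m(\gamma)$. By dominated convergence, the bound tends to zero as $t\to\infty$. ∎

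*Proof of Theorem 1(b).* Fix $t\ge2$, and let $\Lambda(\gamma)=\#\{L\ge1:M_L\le D(\gamma)\}$. This function is finite and nonincreasing, and
$$\Lambda(\gamma)\ge\tfrac1{10}\big(\log_2\log_2D(\gamma)-\log_2\log_2t\big)-1.$$
Its integral therefore diverges at zero. Choose $\gamma_0>0$ with $\int_{\gamma_0}^1\Lambda=2$, and put
$$c_L=\frac L2\operatorname{Leb}\{\gamma'\in[\gamma_0,1]:\Lambda(\gamma')=L\}.$$
Only finitely many $c_L$ are nonzero, and they sum to $1$. Apply Proposition 7 to the nonzero ones with $\delta=1/t$. This gives $G_t$ and $\mathcal H_t$.

Let $\mathcal H$ be the union of the $\mathcal H_t$, placed on disjoint domains. Items 2 and 3 give the required lower bound. It remains to check that $\mathcal H$ obeys $D$.

Let $m>D(\gamma)$. If $\Lambda(\gamma')=L\ge1$ and $M_L>m$, then $D(\gamma')\ge M_L>D(\gamma)$, so $\gamma'<\gamma$. Hence the sum in (6) is at most $\gamma/2$, for every $t$. Since $m>C_0\gamma^{-3}$, Lemma 9 gives
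$$R_m(\mathcal H)\le\gamma/2+C_2m^{-1/3}<\gamma.\tag{9}$$
By (F1), $\operatorname{fat}_\gamma(\mathcal H)\le D(\gamma)$. ∎

*Proof of Theorem 1(c).* Keep $G_t$ and $\mathcal H_t$, so that $\alpha=1$. Let $\mathbf 1$ be the world with all signs positive, and let $r_\kappa$ differ from it only at the key $\kappa=(\phi,b)$. Define a function on $U$ by
$$g_\kappa(u)=h_{r_\kappa}(x_{\mathbf 1}(u)).$$
The input $x_{\mathbf 1}(u)$ is $J$-consistent with $r_\kappa$ exactly when $\kappa$ is $J$-hidden from $u$. Thus $g_\kappa(u_i(\phi))=1$ for all $i$, and $g_\kappa(b)=-1$. By (8), $g_\kappa$ vanishes at every other tuple that is fresh for $\phi$. In particular $\mathbb Eg_\kappa(u)\le1/t$ for uniform $u$.

Let $\mathcal H'_t$ consist of all the $g_\kappa$ and the constant $1/2$. This constant equals $\frac12h_{\mathbf 1}(x_{\mathbf 1}(u))$, so $R_m(\mathcal H'_t)\le R_m(\mathcal H_t)$. Let $\mathcal H'$ be the convex hull of the union of the $\mathcal H'_t$ on disjoint domains. It satisfies (9), and so obeys $D$.

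Take the plain sample $x_i=u_i(\Phi)$, $y_i=1$. For any $b$ fresh for $\Phi$, the function $g_{(\Phi,b)}$ fits it exactly. Hence every empirical minimizer equals $1$ on the examples of positive weight. It can therefore put no mass on the constant $1/2$ or on functions from other domains. So it is a convex combination of the $g_\kappa$, and has mean at most $1/t$. Its risk is at least $(1-1/t)^2$, whereas the constant $1/2$ has risk $1/4$. ∎

### 6.2 The minimax rate

*Proof of Theorem 2.* Constants in this proof depend only on $\psi$. The hypothesis gives $\psi(m)\ge\theta^j\psi(t)$ for $m\le t^{2^j}$. Since $t^{2^j}$ grows doubly exponentially in $j$, there is a constant $c_\psi\in(0,1]$ such that
$$\psi(m)\ge c_\psi m^{-1/3},\qquad\psi(m)\ge c_\psi\psi(t)\min\{1,t/\sqrt m\}\tag{10}$$
for all $m\ge1$ and $t\ge2$.

Let $j^*$ be the largest $j\ge1$ with $t^{2^j}\le k$, or $0$ if there is none. Put $\Sigma=\sum_{j=0}^{j^*}\psi(t^{2^j})$. We must show that $\mathfrak M_\psi(t,k)\asymp\min\{1,\Sigma\}$.

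*Upper bound.* Put $T=t^{2^{j^*}}$, so that $k+1\le T^2$. In (5), take the least $p$ with $\tau_p\ge T^3$. The last term is then at most $12/t=O(\psi(t))$.

All of $\tau_0,\dots,\tau_p$ lie in $[\sqrt t,T^8)$, and each interval $[t^{2^i},t^{2^{i+1}})$ contains at most two of them. Therefore
$$\sum_{j=0}^pR_{\lceil\tau_j\rceil}(\mathcal H)\le2\sum_{i=-1}^{j^*+2}\psi(t^{2^i})=O(\Sigma).$$
The excess risk of ERM is also at most $4$.

*Lower bound from independent examples.* Let $G$ consist of $t$ disjoint singletons. Take uniform inputs on $[t^2]$, with targets given by a uniformly random sign function. Let $\mathcal H=\{\pm\alpha\}^{[t^2]}$ with $\alpha=c_\psi\psi(t)$. By the Cauchy–Schwarz inequality and (10),
$$R_m(\mathcal H)\le\alpha\min\{1,t/\sqrt m\}\le\psi(m).$$
The test input is unseen with probability at least $1-1/t$. So the average excess risk is at least $1-1/t-(1-\alpha)^2\ge\alpha-1/t$. By (10), this is $\Omega(\psi(t))$ for all large $t$. The remaining values of $t$ follow because $\mathfrak M_\psi$ is nonincreasing in $t$.

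*Lower bound from the network.* Put $L^*=\lfloor j^*/10\rfloor$, and let $\psi_L=\psi(M_L)$ for $1\le L\le L^*$. Put $\psi_{L^*+1}=0$ and $\Sigma'=\sum_{L\le L^*}\psi_L$. Monotonicity gives $\Sigma\le10\psi(t)+10\Sigma'$. So it suffices to prove a lower bound of order $\min\{1,\Sigma'\}$ when $L^*\ge1$.

Apply Proposition 7 to the nonzero numbers among
$$c_L=\lambda L(\psi_L-\psi_{L+1}),\qquad1\le L\le L^*,$$
where $\lambda=\lambda_0\min\{1,1/\Sigma'\}$ and $\lambda_0=(1+C_1/c_\psi)^{-1}$. The rank is at most $M_{L^*}\le k$. Summation by parts gives $\alpha=\lambda_0\min\{1,\Sigma'\}$.

The sum in (6) telescopes to at most $\lambda\psi(m)$. Together with (10), this gives $R_m(\mathcal H)\le\psi(m)$. By items 2 and 3, every learner has expected excess risk at least $1-\delta-(1-\alpha)^2\ge\alpha-\delta$ in some world. Take $\delta=\alpha/2$. ∎

### 6.3 Hyperedge size and degree

*Proof of Theorem 3.* Let $R_m(\mathcal H)\to0$. If $k(t)\le t^a$, use (5) with a fixed $p$ such that $(3/2)^p/2\ge a+1$. The bound tends to zero. If $\omega$ is bounded, apply (4) to the losses with a fixed $p$, and let $n\to\infty$ and then $m\to\infty$. This shows that unweighted ERM succeeds. Both conditions are therefore sufficient.

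For necessity, choose an increasing sequence of integers $t_L\ge2$ as follows.

- If $k(t)$ is not polynomially bounded, require $k(t_L)\ge t_L^{2^{10L}}$.
- If $\omega$ is unbounded, require $\omega(64^Lt_L)\ge64^L$.

For each $L$, apply Proposition 7 with $t=t_L$, $\mathcal L=\{L\}$, $c_L=1$ and $\delta=1/2$. By item 1, the networks meet the required bound on rank or degree. Complete them to a sequence by using disjoint singletons at the other indices.

By Lemma 9, the union $\mathcal H$ of the resulting classes satisfies
$$R_m(\mathcal H)\le\sup\{1/L:t_L^{2^{10L}}>m\}+C_2m^{-1/3},$$
which tends to zero. So $\mathcal H$ is classically learnable. Yet every learner has worst-case expected excess risk at least $1/2$ on infinitely many networks of the sequence. ∎

## 7 Concluding remarks

The fractional matching number is a valid sample size far beyond classes that are compact in the supremum norm, but not for all classically learnable classes. Each round of thinning costs one Rademacher average, and the sample sizes available in successive rounds grow doubly exponentially. Theorem 2 shows that, in the worst case, every learner must pay for all of these rounds.

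Three questions remain open. The first is to characterize the individual classes that are learnable from networked examples; by the remark after Theorem 1, fast growth of the fat-shattering dimension does not by itself rule a class out. The second is to find the minimax rate without the regularity assumption of Theorem 2. The third is to find the optimal rate for plain samples, since the bound in Theorem 4 is designed only to establish learnability.

## Appendix A. Proofs omitted from Section 5

We prove Lemma 8. Fix $L$ and write $q=q_L$. Fix arbitrary inputs $x_1,\dots,x_m$, with bases $u^1,\dots,u^m$. They may come from different worlds.

A key *separates* worlds $r$ and $r'$ if they give it different signs. We use the following consequence of the definitions.

> **(∗)** Suppose that $x_j$ is $J$-consistent with $r$. Then it is $J$-consistent with $r'$ if and only if every key that separates $r$ and $r'$ is $J$-hidden from $u^j$.

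We first describe a hypothesis approximately, using six inputs for each radius. We then describe it exactly, using at most $t^{4q}$ inputs.

**Signatures.** Let $s\in\{1,64,\dots,q/64\}$. For a world $r$, put
$$S_s(r)=\{j:\Delta(x_j,r)\le s\},\qquad Y=\{u^j:j\in S_s(r)\}.$$
A *diametral pair* of a nonempty set is a pair of its points, possibly equal, at maximum $d$-distance. Choose a diametral pair $y,y'$ of $Y$. Also choose diametral pairs of $Y\setminus\{y\}$ and of $Y\setminus\{y'\}$, skipping any set that is empty.

For every $b\in U$ with $Y\setminus\{b\}\ne\emptyset$, the chosen points include a diametral pair of $Y\setminus\{b\}$. Indeed, if $b\notin\{y,y'\}$, the pair $y,y'$ serves.

Let $I(r)\subseteq S_s(r)$ contain one index for each chosen point, so that $|I(r)|\le6$. The *$s$-signature* of $r$ consists of $I(r)$ and the signs $\sigma_r(u^a)$ for $a\in I(r)$. There are at most $(2m+1)^6$ signatures.

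**Lemma 10.** *If $r$ and $r'$ have the same $s$-signature and $j\in S_s(r)$, then*
$$\Delta(x_j,r')\le64s\qquad\text{and}\qquad\sigma_{r'}(u^j)=\sigma_r(u^j).$$

*Proof.* Let $I=I(r)=I(r')$, and let $Y$ be the set defined above for $r$. Each $a\in I$ lies in both $S_s(r)$ and $S_s(r')$. So there is a set $J_a$ with $|J_a|\le2s$ such that $x_a$ is $J_a$-consistent with both worlds.

Let $(\phi,b)$ be a separating key. By (∗),
$$a\in I,\ u^a\ne b\quad\Longrightarrow\quad u^a=_{J_a}u_i(\phi)\ \text{ for some }i.\tag{11}$$
By (8), any two such bases are at distance at most $2s+2+2s\le6s$. They include a diametral pair of $Y\setminus\{b\}$ if that set is nonempty. Hence
$$\operatorname{diam}(Y\setminus\{b\})\le6s.\tag{12}$$

Let $J$ be the union of the following sets:

- a set of size at most $s$ that witnesses $j\in S_s(r)$;
- all the sets $J_a$ with $a\in I$;
- for each $a\in I$ with $d(u^a,u^j)\le6s$, a set of size at most $6s$ that witnesses this.

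Then $|J|\le s+12s+36s\le64s$, and $x_j$ is $J$-consistent with $r$.

Consider any separating key $(\phi,b)$ with $b\ne u^j$. Then $u^j\in Y\setminus\{b\}$, so some $a\in I$ has $u^a\ne b$. By (12), $d(u^a,u^j)\le6s$. By (11) and the choice of $J$, we get $u^j=_Ju^a=_Ju_i(\phi)$ for some $i$. So this key is $J$-hidden from $u^j$. Keys with $b=u^j$ are $J$-hidden from $u^j$ by definition. Now (∗) gives $\Delta(x_j,r')\le64s$.

It remains to compare the signs. If $u^j=u^a$ for some $a\in I$, they agree because the signatures do. Otherwise, suppose that they differ. Then some key $(\phi,u^j)$ separates the worlds, and (11) applies to every $a\in I$. The chosen points include a diametral pair of $Y$, so $\operatorname{diam}Y\le6s$. Hence $d(u^j,u_i(\phi))\le8s\le q$ for some $i$. But $u^j$ is fresh for $\phi$, since $(\phi,u^j)$ is a key. This contradicts (8). ∎

**Lemma 11.** *For all $m$,*
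$$R_m(\{h^L_r\}_r)\le\frac1L+\sqrt{\frac{2\log\big(2(2m+1)^6\big)}m}.$$

*Proof.* To each $s$-signature, associate a vector $g\in\{0,\pm1\}^m$. Set $g_j=\sigma_{r'}(u^j)$ if $j\in S_s(r')$ for some world $r'$ with this signature, and $g_j=0$ otherwise. By Lemma 10, this is well defined.

Let $g^{r,s}$ be the vector associated with the $s$-signature of $r$. If $j\in S_s(r)$, then $g^{r,s}_j=\sigma_r(u^j)$. Conversely, if $g_j^{r,s}\ne0$, then Lemma 10 gives $\Delta(x_j,r)\le64s$ and $g^{r,s}_j=\sigma_r(u^j)$. Thus
$$\big|g^{r,s}_j-\sigma_r(u^j)\mathbf 1\{\Delta(x_j,r)\le s\}\big|\le\mathbf 1\{s<\Delta(x_j,r)\le64s\}.$$
For $s=64^\ell$, the intervals $(s,64s]$ are disjoint. Averaging over $\ell$ therefore gives
$$\Big|h^L_r(x_j)-\frac1L\sum_{\ell=0}^{L-1}g_j^{r,64^\ell}\Big|\le\frac1L .$$
For each $\ell$, the vector $g^{r,64^\ell}$ takes at most $(2m+1)^6$ values as $r$ varies. Apply (F2) to each $\ell$ separately and average. ∎

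**Lemma 12.** *As $r$ varies, the vector $(h^L_r(x_j))_{j\le m}$ takes at most $(2m+1)^{t^{4q}}$ values.*

*Proof.* Fix $J$ with $|J|\le q/64$. Let $T_J(r)$ be the set of $j$ for which $x_j$ is $J$-consistent with $r$. Group the bases of these inputs into $=_J$-classes. Select $n_L+2$ classes, or all of them if there are fewer. In each selected class, choose two distinct bases, or one if the class contains only one. Let $I_J(r)\subseteq T_J(r)$ contain one index for each chosen base. Then $|I_J(r)|\le2(n_L+2)$.

We claim that $I_J(r)=I_J(r')$ implies $T_J(r)=T_J(r')$. Let $(\phi,b)$ be a separating key. By (∗), it is $J$-hidden from every chosen base. The $=_J$-class of $u_i(\phi)$ depends only on $i_L$. So the tuples from which this key is $J$-hidden lie in at most $n_L+1$ classes. It follows that all classes were selected.

Now take $j\in T_J(r)$ with $u^j\ne b$. Its class contains a chosen base other than $b$. That base is $=_J$-equivalent to some $u_i(\phi)$, and hence so is $u^j$. Thus every separating key is $J$-hidden from $u^j$, for every $j\in T_J(r)$. By (∗), $T_J(r)\subseteq T_J(r')$. The claim follows by symmetry.

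The sets $I_J(r)$ with $|J|\le q/64$ therefore determine all the indicators in the definition of $h^L_r(x_j)$. By Lemma 10, the $(q/64)$-signature determines the sign wherever $h^L_r(x_j)\ne0$. By (7), the number of vectors is at most $(2m+1)^K$, where
$$K=6+2(tq+2)\,t^{3q}\le t^{4q}.$$
The last inequality holds because $t\ge2$ and $q\ge64$. ∎

*Proof of Lemma 8.* For $m<M_L$, use Lemma 11. For $m\ge M_L$, note that $M_L\ge t^{16q}$, so $t^{4q}\le m^{1/4}$. Lemma 12 and (F2) then bound the Rademacher complexity by
$$\sqrt{\frac{2\log2+2m^{1/4}\log(2m+1)}m}=O(m^{-1/3}).\qquad∎$$

## Appendix B. Proofs omitted from Section 6

*Proof of Lemma 9.* Fix $m$ points, and put $\xi_a=\sup_{h\in\mathcal H_a}|\frac1m\sum_j\varepsilon_jh(x_j)|$. At most $m$ of these variables are not identically zero.

By Jensen's inequality, replacing the points outside the domain of $\mathcal H_a$ by points inside it cannot decrease $\mathbb E\xi_a$. So $\mathbb E\xi_a\le R_m(\mathcal H_a)$. Changing one sign changes $\xi_a$ by at most $2/m$, and the bounded differences inequality gives $\mathbb Ee^{\lambda(\xi_a-\mathbb E\xi_a)}\le e^{\lambda^2/(2m)}$. Hence
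$$\mathbb E\max_a\xi_a\le\sup_aR_m(\mathcal H_a)+\sqrt{2\log m/m}\le\sup_aR_m(\mathcal H_a)+2m^{-1/3}.\qquad∎$$

*Proof of Theorem 4.* Let $w$ be a maximum fractional matching, and put $t=|w|$ and $m=\lceil t\rceil$. Each part $V_a$ meets every hyperedge, so $|V_a|\ge m$.

Let $\hat\mu$ be the product of the empirical distributions of the features in the $k$ parts. We discard isolated vertices, so all these features are observed. By (F3), choose a $\gamma$-cover $\mathcal H_0\subseteq\mathcal H$ in $L_2(\hat\mu)$ of size at most $N_\gamma$, by a rule that depends only on $\hat\mu$. The learner runs the FMN scheme over $\mathcal H_0$.

For the analysis, let $\hat\rho$ be the law with input distribution $\hat\mu$ and target kernel $\rho(\cdot\mid x)$. We compare $\hat\rho$ first with $\rho$ and then with the weighted sample.

Choose $m$ disjoint transversals of the parts uniformly at random, and give them new targets from the kernel. Unconditionally they form an i.i.d. sample from $\rho$. Given $\Phi$, each has law $\hat\rho$. Jensen's inequality, symmetrization and (F4) give
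$$\mathbb E\sup_{h\in\mathcal H}|\mathbb E_{\hat\rho}\ell_h-\mathbb E_\rho\ell_h|\le16R_m(\mathcal H).\tag{13}$$

Now condition on $\hat\mu$, and fix $h\in\mathcal H_0$. The features are assigned to the vertices of the parts by independent uniform bijections $\beta_1,\dots,\beta_k$. Each $\xi_i=\ell_h(z_i)$ has mean $\mathbb E_{\hat\rho}\ell_h$ and variance at most $4$.

Reveal $\beta_1,\dots,\beta_k$ in turn, and then the targets. Let $d_{a,i}$ be the martingale increment of $\xi_i$ at step $a\le k$. Given the past, it is a centered function of $\beta_a(v)$, where $v$ is the vertex of $e_i$ in $V_a$. Put $f_v=\sum_{i:v\in e_i}w_id_{a,i}$.

Centered functions of two distinct positions of a uniform bijection have correlation at most $1/(|V_a|-1)$ in absolute value. This fact and the Cauchy–Schwarz inequality give
$$\mathbb E\Big(\sum_{v\in V_a}f_v\Big)^2\le2\sum_{v\in V_a}\mathbb Ef_v^2\le2\sum_iw_i\,\mathbb Ed_{a,i}^2 .$$
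The same final bound holds at the last step, because the targets are conditionally independent and $w_i\le1$. Summing over the steps gives $\operatorname{Var}(\sum_iw_i\xi_i)\le8t$. Consequently
$$\mathbb E\max_{h\in\mathcal H_0}\Big|\frac1t\sum_iw_i\ell_h(z_i)-\mathbb E_{\hat\rho}\ell_h\Big|\le\sqrt{8N_\gamma/t}.\tag{14}$$

Replacing a hypothesis by its nearest element of $\mathcal H_0$ changes $\mathbb E_{\hat\rho}\ell_h$ by at most $4\gamma$. The expected excess risk is therefore at most $4\gamma$ plus twice the sum of the bounds in (13) and (14). ∎
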